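# Common Denominators and Bector Type Duality for Multiobjective Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Bector type dual of Liang, Huang and Pardalos divides the constraint term of the Lagrangian by the product of all denominators. We ask which functions can serve as this common denominator. Among continuously differentiable formulas in the denominators $g_i$, with the weights $\tau_i$ as parameters, only multiples of the geometric mean $\prod g_i^{\tau_i}$ give weak duality for all problems with affine data. This choice yields weak and strong duality theorems under $(F,\alpha,\rho,d)$-convexity assumptions on the original data. We then fix one problem, place all constraints in the dual objective, and allow any $C^1$ denominator that is independent of the weights. For affine data on a polytope, under nondegeneracy and conflict conditions, a valid denominator exists near the feasible set if and only if the spaces $\operatorname{span}\{f_i,g_i\}$ share a nonzero element. For generic affine ratios on a polytope, with $p\geqslant2$ objectives and at least $\max\{p,3\}$ variables, none exists. In contrast, one exists for conflicting ratios of strongly convex to concave functions under convex constraints with a compact feasible set and a Slater point.

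**Key words:** Bector type dual, common denominator, duality, $(F,\alpha,\rho,d)$-convex functions, geometric mean, multiobjective fractional programming

## 1. Introduction

Ratio objectives appear whenever cost, risk or time is measured per unit of another quantity. They are usually not convex, and the dual of Wolfe [16] may then violate weak duality; see Schaible [14]. For one ratio, Bector [2] removed this defect by dividing the constraints by the denominator of the objective. With several ratios, it is no longer clear what one should divide by.

We study this question for the problem

$$\text{(MFP)}\qquad \min\ r(x)=\left(\frac{f_1(x)}{g_1(x)},\cdots,\frac{f_p(x)}{g_p(x)}\right)^T\quad\text{s.t.}\quad h(x)\leqslant0,\ x\in X.$$

Here $p\geqslant2$, $X\subset R^n$ is open, $h=(h_1,\cdots,h_m)^T$, all functions are $C^1$, and $f_i\geqslant0$, $g_i>0$ on $X$. The feasible set is denoted by $S$.

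Duals of (MFP) were given by Weir [15], Egudo [7], Chandra, Craven and Mond [4], and Boţ, Chares and Wanka [3]. Liang, Huang and Pardalos [11] proposed putting the ratios over one denominator. Let $M_0,\cdots,M_q$ partition $M=\{1,\cdots,m\}$, and put

$$H_k(u)=\sum_{j\in M_k}v_jh_j(u),\qquad e=(1,\cdots,1)^T,\qquad T=\{\tau\in R^p:\tau>0,\ e^T\tau=1\}.$$

For a positive function $G$, consider

$$\begin{aligned}(\mathrm D_G)\quad\max\ \ &L=r(u)+\frac{H_0(u)}{G}\,e,\\ \text{s.t.}\ \ &\nabla_u\Big(\tau^TL+\sum_{k=1}^qH_k(u)\Big)=0,\\ &H_k(u)\geqslant0\ \ (k=1,\cdots,q),\quad L\geqslant0,\quad \tau\in T,\quad v\in R^m_+,\quad u\in X.\end{aligned}$$

The choice $G=\prod g_i(u)$ is the extended Bector type dual of [11]. The choice $G=1$, $M_0=M$ gives a Wolfe type dual.

The weak duality theorem for this dual [11, Theorem 3.5] assumes generalized convexity of $-G$ and of the new numerators $Gr_i$. These assumptions do not follow from convexity of the original data, and the conclusion can fail even for affine data.

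EXAMPLE 1.1. Let $X=(0,\infty)$, $r=(x/(x+1),\,1/x)^T$, $h=(1-x,\,x-2)^T$, $M_0=M$ and $G=u(u+1)$. The point $u=3$, $\tau=(1/10,9/10)^T$, $v=(0,27/10)^T$ is dual feasible, since $(\tau^Tr)'(3)=-3/32$ and $(v^Th/G)'(3)=3/32$. Its value $(39/40,67/120)^T$ exceeds the primal value $r(2)=(2/3,1/2)^T$ in both components.

Later work, such as [6], widened the convexity notions under which given duals are valid. To our knowledge, it has not been asked which denominators $G$ are valid. We obtain three answers.

(i) Among formulas in $g(u)$ and $\tau$ that are $C^1$ in $g$, the geometric mean $\prod g_i^{\tau_i}$ is the only one, up to a factor $c(\tau)$, that works for all affine problems. It also works for all problems with convex $f_i,-g_i,h_j$ (Theorem 2.1 and Corollary 2.1).

(ii) Let $M_0=M$, and let $G$ be any $C^1$ function of $u$ alone, chosen with full knowledge of the problem. For nondegenerate affine problems on a polytope with conflicting objectives, we characterize when some $G$ is valid near $S$ (Theorem 3.4). If $n\geqslant\max\{p,3\}$, there is generically none (Corollary 3.1).

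(iii) For convex data with strongly convex numerators, a compact feasible set, a Slater point and conflicting objectives, such a $G$ always exists (Corollary 3.2).

We use the following notion from [10].

DEFINITION 1.1. Let $F(x,u;\cdot)$ be sublinear, $\alpha(x,u)>0$, $d(x,u)\in R$ and $\rho\in R$. A differentiable function $\varphi$ is $(F,\alpha,\rho,d)$-convex at $u$ if

$$\varphi(x)-\varphi(u)\geqslant F(x,u;\alpha(x,u)\nabla\varphi(u))+\rho d^2(x,u)\qquad\forall x\in X.$$

Vector inequalities are componentwise, and $y\prec z$ means $y\leqslant z$, $y\neq z$. *Weak duality* means that $r(x)\prec L$ holds for no $x\in S$ and no dual feasible point. The data are *affine* if all $f_i,g_i,h_j$ are affine. They are *convex* if $X$ and all $f_i,-g_i,h_j$ are convex. For $x,u\in X$ we write

$$\Delta_i=r_i(x)-r_i(u),\qquad \beta_i=\frac{g_i(x)}{g_i(u)}.$$

The function $f_i-r_i(u)g_i$ vanishes at $u$, has gradient $g_i(u)\nabla r_i(u)$ there, and equals $g_i(x)\Delta_i$ at $x$. Hence, for convex data,

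$$\nabla r_i(u)^T(x-u)\leqslant\beta_i\Delta_i,\tag{1}$$

and equality holds for affine data.

Section 2 treats formulas that may involve the weights. Section 3 treats denominators independent of the weights, and Section 4 contains closing remarks.

## 2. Denominators Depending on the Weights

It costs nothing to let each objective have its own coefficient. For each $\tau\in T$, let $\phi_i(z,\tau)$, $i=1,\cdots,p$, be $C^1$ functions of $z\in R^p$, $z>0$, such that

$$\Lambda(z,\tau)=\sum_{i=1}^p\tau_i\phi_i(z,\tau)>0.$$

Let $(\mathrm D^\phi)$ be the problem $(\mathrm D_G)$ with $L$ redefined by

$$L_i=r_i(u)+\phi_i(g(u),\tau)H_0(u),\qquad i=1,\cdots,p.$$

The validity of this dual is decided by the system

$$\tau_i\phi_i+z_i\frac{\partial\Lambda}{\partial z_i}=0,\qquad i=1,\cdots,p.\tag{2}$$

The proof of sufficiency uses the parametric function of Jagannathan [9] and Schaible [14].

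THEOREM 2.1. *(Weak Duality) Let (2) hold, let $x\in S$, and let $(u,\tau,v)$ be feasible for $(\mathrm D^\phi)$. Put $\mu_j=\Lambda(g(u),\tau)v_j$ for $j\in M_0$ and $\mu_j=v_j$ otherwise. Suppose that $f_i$ and $-g_i$ are $(F,\alpha,\rho_i,d)$-convex at $u$, that $h_j$ is $(F,\alpha,\zeta_j,d)$-convex at $u$, and that*

$$\kappa:=\sum_{i=1}^p\frac{\tau_i\rho_i(1+L_i)}{g_i(u)}+\sum_{j=1}^m\mu_j\zeta_j\geqslant0.$$

*Then $r(x)\not\prec L$. In particular, weak duality holds for all convex data.*

*Proof.* Keeping $u$, $L$ and $\mu$ fixed, define

$$\Phi(y)=\sum_{i=1}^p\frac{\tau_i}{g_i(u)}\big(f_i(y)-L_ig_i(y)\big)+\mu^Th(y).$$

Since $r_i(u)-L_i=-\phi_iH_0(u)$, we have

$$\Phi(u)=-\Lambda H_0(u)+\Lambda H_0(u)+\sum_{k=1}^qH_k(u)\geqslant0$$

and

$$\nabla\Phi(u)=\sum_i\tau_i\nabla r_i(u)-H_0(u)\sum_i\frac{\tau_i\phi_i}{g_i(u)}\nabla g_i(u)+\sum_j\mu_j\nabla h_j(u).$$

By (2), the middle term, with its sign, equals $H_0(u)\nabla_u\Lambda(g(u),\tau)$. The equality constraint of the dual therefore says that $\nabla\Phi(u)=0$.

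As $L\geqslant0$, the function $\Phi$ is a nonnegative combination of the $f_i$, $-g_i$ and $h_j$. Sublinearity of $F$ gives

$$\Phi(x)\geqslant\Phi(u)+F(x,u;0)+\kappa d^2(x,u)\geqslant0.$$

But $r(x)\prec L$, $\tau>0$ and $h(x)\leqslant0$ would give $\Phi(x)<0$.

For convex data, take $F(x,u;\xi)=\xi^T(x-u)$, $\alpha=1$ and $\rho_i=\zeta_j=0$. □

By Maeda [12], an efficient solution at which the generalized Guignard constraint qualification holds has multipliers as in the next theorem.

THEOREM 2.2. *(Strong Duality) Let $\bar x\in S$, $\tau\in T$ and $\lambda\in R^m_+$ satisfy $\nabla(\tau^Tr+\lambda^Th)(\bar x)=0$ and $\lambda^Th(\bar x)=0$. Then some $(\bar x,\tau,v)$ is feasible for $(\mathrm D^\phi)$ with value $r(\bar x)$. If the assumptions of Theorem 2.1 hold at every dual feasible point, then $(\bar x,\tau,v)$ is efficient for $(\mathrm D^\phi)$.*

*Proof.* Take $v_j=\lambda_j/\Lambda(g(\bar x),\tau)$ for $j\in M_0$ and $v_j=\lambda_j$ otherwise. All $H_k(\bar x)$ vanish, so the point is feasible with value $r(\bar x)$. Efficiency follows from Theorem 2.1. □

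THEOREM 2.3. *If $(\mathrm D^\phi)$ with $M_0=M$ satisfies weak duality for every problem with affine data, then (2) holds for all $z>0$ and $\tau\in T$.*

*Proof.* Fix $z$ and $\tau$. Let $c_i$ denote the left side of (2), and suppose that $c\neq0$. Take

$$X=\{(a,b)\in R^{2p}:a>0,\ b>0\},\qquad f_i=a_i,\quad g_i=b_i,\qquad u=(z,z).$$

Choose $H>0$ so small that $L=e+H\phi(z,\tau)>0$. Define a single affine constraint $h$ by

$$h(u)=H,\qquad \Lambda\nabla h=-\nabla(\tau^Tr)(u)-H\,\nabla_u\Lambda(g(u),\tau).$$

Then $(u,\tau,1)$ is dual feasible with value $L$.

For small $t>0$, let $x=(a,b)$ with $b_i=(1+tc_i)z_i$ and $a_i=L_ib_i$. Thus $r(x)=L$, $\Delta_i=H\phi_i$ and $\beta_i=1+tc_i$. Equality in (1) yields

$$\Lambda h(x)=\Lambda H-H\sum_i\tau_i\phi_i\beta_i-H\sum_iz_i\frac{\partial\Lambda}{\partial z_i}(\beta_i-1)=-tH\|c\|^2<0.$$

Decreasing every $a_i$ slightly gives a feasible point with $r<L$, a contradiction. □

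COROLLARY 2.1. *Let $M_0=M$.*

(I) *Let $G=\Gamma(g(u),\tau)$, with $\Gamma(\cdot,\tau)$ positive and $C^1$. Then $(\mathrm D_G)$ satisfies weak duality for all affine data if and only if*

$$G=c(\tau)\prod_{i=1}^pg_i(u)^{\tau_i}\quad\text{for some }c(\tau)>0.$$

(II) *If $\phi$ does not depend on $\tau$, then $(\mathrm D^\phi)$ satisfies weak duality for all affine data if and only if $\phi_i=c_i/z_i$ with constants $c_i$.*

*Proof.* By Theorems 2.1 and 2.3, weak duality for all affine data is equivalent to (2).

In (I), $\phi_i=\Lambda=1/\Gamma$, so (2) reads $\partial\log\Gamma/\partial\log z_i=\tau_i$.

In (II), (2) is linear in $\tau$, and $T$ spans $R^p$. Hence it is equivalent to $\partial\phi_k/\partial z_i=0$ for $k\neq i$ together with $\partial(z_i\phi_i)/\partial z_i=0$. □

Summing (2) gives Euler's identity, so $1/\Lambda$ is positively homogeneous of degree one in $z$. Conversely, every positive $C^1$ function with this homogeneity, taken as $1/\Lambda$, determines a solution of (2). Harmonic means give the componentwise ratio Lagrangian $(f_i+c_iv^Th)/g_i$ (cf. [4]). The geometric mean is the one that adds the same term to every objective.

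## 3. Denominators Independent of the Weights

Corollary 2.1 excludes a universal formula free of $\tau$. It leaves open that each problem has a suitable denominator of its own. Throughout this section, $M_0=M$.

DEFINITION 3.1. An *admissible denominator* is a positive $C^1$ function $G(u)$ on an open set $U$, $S\subset U\subset X$, such that $(\mathrm D_G)$ restricted to $u\in U$ satisfies weak duality.

For a dual feasible point, put $w=\nabla\log G$, $\mu=v/G(u)$ and $s=\mu^Th(u)$. Then $L=r(u)+se$, and the equality constraint becomes

$$\sum_i\tau_i\nabla r_i(u)+\sum_j\mu_j\nabla h_j(u)=s\,w(u).\tag{3}$$

For affine data, $V_i=\operatorname{span}\{f_i,g_i\}$ is regarded as a space of affine functions on $R^n$.

### 3.1. NECESSARY CONDITIONS

We first construct dual feasible points near a minimizer of one ratio. Let $e^k$ be the $k$th unit vector.

LEMMA 3.1. *Let the data be affine, with no $f_i$ identically zero, and let $\bar x$ be the unique minimizer of $r_k$ on $S$. There is an open neighbourhood $W$ of $e^k$ with the following property. For every positive $C^1$ function $G$ near $\bar x$, there is an open ball $B$ centred at $\bar x$ such that, for all $u\in B$ and $\tau\in T\cap W$,*

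$$\gamma:=1+w(u)^T(\bar x-u)>0,$$

*and some $(u,\tau,v)$ is feasible for $(\mathrm D_G)$ with $s=\gamma^{-1}\sum_i\tau_i\beta_i\Delta_i$. Here $\beta_i$ and $\Delta_i$ are taken at $x=\bar x$.*

*Proof.* Let $A$ index the constraints active at $\bar x$. If $\xi\neq0$ and $\nabla h_j^T\xi\leqslant0$ for all $j\in A$, then $\bar x+t\xi\in S$ for small $t>0$. Uniqueness of $\bar x$ and equality in (1) give $\nabla r_k(\bar x)^T\xi>0$. By compactness of the unit sphere and Farkas' lemma, there is $\eta>0$ such that every $c$ with $\|c-\nabla r_k(\bar x)\|<2\eta$ has the form

$$c=-\sum_{j\in A}\mu_j\nabla h_j,\qquad\mu_j\geqslant0.\tag{4}$$

Let $W=\{\tau:\|\nabla(\tau^Tr)(\bar x)-\nabla r_k(\bar x)\|<\eta\}$. Given $G$, define

$$s=\gamma^{-1}\nabla(\tau^Tr)(u)^T(\bar x-u),\qquad c=\nabla(\tau^Tr)(u)-s\,w(u).$$

By equality in (1), $s$ has the stated value. As $u\to\bar x$, we have $\gamma\to1$, $s\to0$ and $c\to\nabla(\tau^Tr)(\bar x)$, uniformly in $\tau\in T$. Thus (4) applies for $u$ in a small ball and $\tau\in T\cap W$. With $\mu_j=0$ for $j\notin A$, we get

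$$\mu^Th(u)=c^T(\bar x-u)=s\gamma-s(\gamma-1)=s.$$

So (3) holds with $v=G(u)\mu$. Finally, a nonzero affine function that is nonnegative on an open set is positive there. Hence $r(\bar x)>0$, and $L\geqslant0$ if the ball is small. □

If the dual point of Lemma 3.1 does not satisfy $r(\bar x)<L$, then $s\leqslant\max_i\Delta_i$, that is,

$$\sum_i\tau_i\beta_i\Delta_i\leqslant\gamma\max_i\Delta_i.\tag{5}$$

THEOREM 3.1. *Let the data be affine. Suppose that each $r_k$ has a unique minimizer $x^k$ on $S$, and that $\nabla r_1,\cdots,\nabla r_p$ are linearly independent at each $x^k$. If $V_1\cap\cdots\cap V_p=\{0\}$, then no admissible denominator exists. More precisely, there is $k$ such that, for every positive $C^1$ function $G$ near $x^k$, the problem $(\mathrm D_G)$ has feasible points with $r(x^k)<L$ and $u$ arbitrarily close to $x^k$.*

*Proof.* We first show that two of the spaces $V_i$ meet only in $0$. The functions $f_i-r_i(x^1)g_i\in V_i$ are linearly independent and vanish at $x^1$, whereas the $g_i$ do not vanish there. Hence each $V_i$ is a plane, and the sum of any $j$ of them has dimension at least $j+1$.

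Suppose that all pairs meet nontrivially. Then $V_1\cap V_2$ is a line, and some $V_i$ does not contain it. This $V_i$ meets $V_1$ and $V_2$ in different lines, so it lies in $V_1+V_2$. Then $\dim(V_1+V_2+V_i)=3$, which is impossible.

After renumbering, let $V_1\cap V_2=\{0\}$. Put $\bar x=x^1$ and $l_i=f_i-r_i(\bar x)g_i$. Suppose that the assertion fails for $k=1$ and some $G$. Then (5) holds for all $\tau\in T\cap W$ and all $u$ in an open ball $B$ centred at $\bar x$. We may take the gradients $\nabla r_i$ independent on $B$. Since $\gamma$ does not depend on $\tau$, (5) extends by continuity to $\tau=(1-t,t,0,\cdots,0)^T$ for all small $t\geqslant0$.

Consider

$$Z=\{u\in B:\ l_1(u)=l_2(u)=0,\ \ l_i(u)>0\ \ (i\geqslant3)\}.$$

This is a nonempty, relatively open subset of the affine space $\{l_1=l_2=0\}$. On $Z$ we have $\Delta_1=\Delta_2=0$ and $\Delta_i<0$ for $i\geqslant3$.

As $(r_1,r_2)$ is a submersion on $B$, each point of $Z$ is a limit of points where $\Delta_1=\Delta_2=\theta>0$, and also of points where $\Delta_1=\Delta_2=\theta<0$. Close to the limit, $\max_i\Delta_i=\theta$, so (5) gives

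$$\theta\big((1-t)\beta_1+t\beta_2-\gamma\big)\leqslant0.$$

Dividing by $\theta$ and taking both limits, we find $\gamma=(1-t)\beta_1+t\beta_2$ on $Z$ for all small $t\geqslant0$. Therefore $\beta_1=\beta_2$ on $Z$.

The affine function $g_1/g_1(\bar x)-g_2/g_2(\bar x)$ thus vanishes on $Z$, and so on all of $\{l_1=l_2=0\}$. It must equal $c_1l_1+c_2l_2$ for some constants $c_1,c_2$. Then

$$\frac{g_1}{g_1(\bar x)}-c_1l_1=\frac{g_2}{g_2(\bar x)}+c_2l_2$$

belongs to $V_1\cap V_2$ and equals $1$ at $\bar x$, a contradiction. □

The point $x^k$ is efficient for (MFP). So strong duality fails as well: no dual point with value $r(x^k)$ is efficient for the dual.

COROLLARY 3.1. *Let $h$ be affine, let $S$ be a nonempty polytope, and let $n\geqslant\max\{p,3\}$. For affine $f_i,g_i$ whose coefficients lie outside a proper algebraic set, no admissible denominator exists.*

*Proof.* Each of the following conditions holds outside a proper algebraic set:

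- every $r_i$ takes distinct values at distinct vertices of $S$;
- the vectors $g_i\nabla f_i-f_i\nabla g_i$ are independent at every vertex, since $p\leqslant n$;
- the functions $f_1,g_1,f_2,g_2$ are independent, since $n+1\geqslant4$.

The minimizers of $r_i$ form a face of $S$, which the first condition reduces to a vertex. Theorem 3.1 now applies. □

For these problems, with $M_0=M$, no choice of $F,\alpha,\rho,d$ can therefore satisfy the assumptions of [11, Theorem 3.5] at all dual feasible points.

If dependence on $\tau$ is allowed, a single problem already forces the geometric mean along a level set.

THEOREM 3.2. *Let the data be affine, let $\bar x$ be the unique minimizer of $r_k$ on $S$, and let $\nabla r_1(\bar x),\cdots,\nabla r_p(\bar x)$ be linearly independent. Let $G(u,\tau)$ be positive and $C^1$ in $u$, and suppose that $(\mathrm D_G)$ satisfies weak duality. Then, for every $\tau\in T$ close to $e^k$, the quotient $G(u,\tau)/\prod g_i(u)^{\tau_i}$ is constant on $\{u:r(u)=r(\bar x)\}$ near $\bar x$.*

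*Proof.* Fix $\tau\in T\cap W$ and apply Lemma 3.1 to $G(\cdot,\tau)$. Near $\bar x$, the level set is an affine space through $\bar x$. Each of its points is a limit of points with $\Delta=\theta e$, for either sign of $\theta$. As above, (5) gives $\gamma=\sum\tau_i\beta_i$ on the level set. Since $\beta_i=1+\nabla\log g_i(u)^T(\bar x-u)$, this means

$$\nabla_u\log\frac{G(u,\tau)}{\prod g_i(u)^{\tau_i}}\cdot(\bar x-u)=0.$$

The quotient is thus constant on every short segment of the level set that ends at $\bar x$. □

### 3.2. SUFFICIENT CONDITIONS

For a nonempty $I\subset\{1,\cdots,p\}$, let $E_I$ be the set of $x\in S$ for which no $x'\in S$ satisfies $r_i(x')<r_i(x)$ for all $i\in I$. Put $E_\emptyset=\emptyset$.

DEFINITION 3.2. The objectives are *conflicting* if $E_I\cap E_J=E_{I\cap J}$ for all $I,J$.

For $p=2$, this says only that the two ratios have no common minimizer. In general, it says that the sets $E_I$ intersect like the faces of a simplex, as in the simplicial problems of Hamada et al. [8].

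The next lemma is built from scalarizing functions of Pascoletti–Serafini type [13].

LEMMA 3.2. *Let $S$ be nonempty and compact, and let the objectives be conflicting. There is a $C^\infty$ function $\Psi$ on $R^p$ with $\nabla\Psi\geqslant0$ and $e^T\nabla\Psi=1$, such that $\partial\Psi/\partial y_i=0$ on a neighbourhood of $r(E_J)$ whenever $i\notin J$.*

*Proof.* For nonempty $I$, define

$$\psi_I(y)=\max_{x\in S}\min_{i\in I}\big(y_i-r_i(x)\big).$$

This function is continuous and nondecreasing, depends only on the $y_i$ with $i\in I$, and satisfies $\psi_I(y+te)=\psi_I(y)+t$. For $x\in S$ we have $\psi_I(r(x))\geqslant0$, with equality exactly on $E_I$. In particular, $E_I$ is compact.

We choose $\varepsilon_1,\cdots,\varepsilon_p>0$ successively, with the following property. Whenever $I\not\subset J$, $x\in E_J$ and $\psi_I(r(x))\leqslant\varepsilon_{|I|}$,

$$I\cap J\neq\emptyset\quad\text{and}\quad\psi_{I\cap J}(r(x))-\varepsilon_{|I\cap J|}<-\varepsilon_{|I|}.\tag{6}$$

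To choose $\varepsilon_k$, consider the finitely many pairs $I\not\subset J$ with $|I|=k$. As $\varepsilon\downarrow0$, the compact sets $\{x\in E_J:\psi_I(r(x))\leqslant\varepsilon\}$ decrease to $E_I\cap E_J=E_{I\cap J}$. If $I\cap J=\emptyset$, they are eventually empty. Otherwise $1\leqslant|I\cap J|<k$, and eventually $\psi_{I\cap J}(r(x))<\varepsilon_{|I\cap J|}/2$ on them. So every sufficiently small $\varepsilon_k$ gives (6).

Now put

$$\Psi_0=\min_{I\neq\emptyset}\big(\psi_I-\varepsilon_{|I|}\big),$$

and let $y\in r(E_J)$. Then $\Psi_0(y)\leqslant-\varepsilon_{|J|}<0$. If some $I\not\subset J$ attained the minimum at $y$, we would have $0\leqslant\psi_I(y)<\varepsilon_{|I|}$. By (6), the set $I\cap J$ would give a strictly smaller value, which is impossible.

Thus only subsets of $J$ attain the minimum on $r(E_J)$, and by continuity on a neighbourhood of this compact set. There $\Psi_0$ agrees with a function of the $y_i$, $i\in J$, alone. Let $\Psi$ be the convolution of $\Psi_0$ with a smooth probability density supported sufficiently near $0$. It keeps this property on smaller neighbourhoods. It is also nondecreasing and satisfies $\Psi(y+te)=\Psi(y)+t$. □

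Condition (7) below is a first order form of convexifiability by a change of scale (cf. Avriel [1]), relative to an affine denominator $\ell$.

THEOREM 3.3. *Let the data be convex, $S$ compact, $h(x^0)<0$ for some $x^0\in X$, and the objectives conflicting. Suppose that there are a compact neighbourhood $Q\subset X$ of $S$, an affine function $\ell>0$ on $Q$, and $C>0$ such that*

$$\nabla r_i(u)^T(x-u)\leqslant\frac{\ell(x)}{\ell(u)}\big(\Delta_i+C\Delta_i^2\big)\qquad\forall x,u\in Q,\ \ i=1,\cdots,p.\tag{7}$$

*Then, for some $K>0$ and $\Psi$ as in Lemma 3.2,*

$$G(u)=\ell(u)\exp\big(K\Psi(r(u))\big)$$

*is an admissible denominator.*

*Proof.* Write $\beta_0=\ell(x)/\ell(u)$. Choose $b\in(0,1]$ with $\beta_i\geqslant b\beta_0$ on $Q\times Q$ for all $i$, and put $K=C/b$. The function $\omega(t)=t/(1-Kt)$ is strictly increasing for $t<1/K$. We claim that, for $x,u\in Q$,

$$\nabla r_i(u)^T(x-u)\leqslant\beta_0\,\omega(\Delta_i)\qquad\text{if }\Delta_i<1/K.\tag{8}$$

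If $1-K\Delta_i\geqslant1/b$, then $\Delta_i\leqslant0$ and $\beta_i\Delta_i\leqslant\beta_0b\Delta_i\leqslant\beta_0\omega(\Delta_i)$, so (8) follows from (1). Otherwise

$$\omega(\Delta_i)=\Delta_i+\frac{K\Delta_i^2}{1-K\Delta_i}\geqslant\Delta_i+C\Delta_i^2,$$

and (8) follows from (7).

For a dual feasible point, define modified weights

$$\sigma=\tau-Ks\,\nabla\Psi(r(u)).$$

Then $e^T\sigma=1-Ks$, and (3) becomes

$$\sum_i\sigma_i\nabla r_i(u)+\sum_j\mu_j\nabla h_j(u)=s\,\frac{\nabla\ell}{\ell(u)}.\tag{9}$$

We next show that $\sigma>0$ at all dual feasible points with $u$ in some open set $U$, $S\subset U\subset Q$. If not, there are an index $i$ and feasible points $(u^\nu,\tau^\nu,v^\nu)$ with $u^\nu\to\bar u\in S$ and $\sigma_i^\nu\leqslant0$. Thus

$$0<\tau_i^\nu\leqslant Ks^\nu\frac{\partial\Psi}{\partial y_i}(r(u^\nu)),\tag{10}$$

and in particular $s^\nu>0$.

The sequence $\mu^\nu$ is bounded. Otherwise, along a subsequence, $\|\mu^\nu\|\to\infty$ and $\mu^\nu/\|\mu^\nu\|\to\hat\mu$, where $\hat\mu\geqslant0$ and $\hat\mu\neq0$. The positive numbers $s^\nu/\|\mu^\nu\|$ tend to $\hat\mu^Th(\bar u)\leqslant0$, so this limit is zero. Dividing (3) by $\|\mu^\nu\|$ then gives $\nabla(\hat\mu^Th)(\bar u)=0$. By convexity $\hat\mu^Th(x^0)\geqslant0$, contrary to $h(x^0)<0$.

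We may therefore assume that $\mu^\nu\to\bar\mu$ and $\tau^\nu\to\bar\tau$. As before, $s^\nu\to\bar\mu^Th(\bar u)=0$. Hence $\bar\tau_i=0$ by (10), and $\nabla(\bar\tau^Tr+\bar\mu^Th)(\bar u)=0$ by (3). For every $x\in S$, (1) and convexity of $h$ now give

$$\sum_{k\neq i}\bar\tau_k\frac{g_k(x)}{g_k(\bar u)}\big(r_k(x)-r_k(\bar u)\big)\geqslant-\nabla(\bar\mu^Th)(\bar u)^T(x-\bar u)\geqslant-\bar\mu^Th(x)\geqslant0.$$

So $\bar u\in E_J$ for $J=\{1,\cdots,p\}\setminus\{i\}$. By Lemma 3.2, the derivative in (10) vanishes for large $\nu$, a contradiction. The set $U$ therefore exists.

Finally, let $(u,\tau,v)$ be dual feasible with $u\in U$, and let $x\in S$. Convexity of $h$ and (9) give

$$0\geqslant\mu^Th(x)\geqslant s+\nabla(\mu^Th)(u)^T(x-u)=s\beta_0-\sum_i\sigma_i\nabla r_i(u)^T(x-u).\tag{11}$$

Since $\sigma>0$, we have $s<1/K$. If $r(x)\prec L$, then $\Delta\prec se$, and (8) yields

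$$\sum_i\sigma_i\nabla r_i(u)^T(x-u)\leqslant\beta_0\sum_i\sigma_i\omega(\Delta_i)<\beta_0(1-Ks)\,\omega(s)=s\beta_0.$$

This contradicts (11). □

COROLLARY 3.2. *Let the data be convex, $S$ compact, $h(x^0)<0$ for some $x^0\in X$, and the objectives conflicting. If every $f_i$ is strongly convex, then an admissible denominator exists.*

*Proof.* Let $Q\subset X$ be a compact convex neighbourhood of $S$. Strong convexity improves (1) on $Q$ to

$$\nabla r_i(u)^T(x-u)\leqslant\beta_i\Delta_i-c\|x-u\|^2$$

for some $c>0$. Also $|\beta_i-1|\leqslant c'\|x-u\|$ on $Q$ for some $c'>0$. The right side is therefore at most $\Delta_i+(c')^2\Delta_i^2/(4c)$, which is (7) with $\ell=1$. □

### 3.3. THE CRITERION FOR AFFINE DATA

THEOREM 3.4. *Let the data be affine, $X$ convex, $S$ a polytope, and $h(x^0)<0$ for some $x^0\in X$. Suppose that the objectives are conflicting, that each has a unique minimizer on $S$, and that their gradients are linearly independent at every point of $S$. Then an admissible denominator exists if and only if*

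$$\bigcap_{i=1}^p\operatorname{span}\{f_i,g_i\}\neq\{0\}.\tag{12}$$

*Proof.* Necessity is Theorem 3.1. Conversely, let $\ell\neq0$ satisfy $\ell=a_if_i+b_ig_i$ for all $i$.

If $\ell(x)=0$ at some $x\in S$, then $\ell$ is a nonzero multiple of each $f_i-r_i(x)g_i$. All the gradients $\nabla r_i(x)$ would then be parallel, which is excluded. So, after a change of sign, $\ell>0$ on a compact neighbourhood $Q\subset X$ of $S$.

From $\ell(x)/g_i(x)-\ell(u)/g_i(u)=a_i\Delta_i$, we obtain

$$\nabla r_i(u)^T(x-u)=\beta_i\Delta_i=\frac{\ell(x)}{\ell(u)}\left(\Delta_i-a_i\frac{g_i(x)}{\ell(x)}\Delta_i^2\right).$$

Thus (7) holds, and Theorem 3.3 applies. □

Under (12), each $r_i$ is a monotone function of an affine ratio with denominator $\ell$. The transformation of Charnes and Cooper [5] makes all these ratios linear at once. In the setting of Theorem 3.4, an admissible denominator therefore exists only when (MFP) is a multiobjective linear program after this transformation and a rescaling of each objective.

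Two examples show the role of the assumptions.

EXAMPLE 3.1. Uniqueness of the minimizers cannot be omitted from Theorem 3.1. If affine data do not depend on $x_n$, take $G=\exp(u_n)$. The last component of (3) gives $s=0$. Then $\sum\tau_i\beta_i\Delta_i=-\mu^Th(x)\geqslant0$ for $x\in S$, so $G$ is admissible, whatever the spaces $V_i$ are.

EXAMPLE 3.2. Conflict cannot be omitted from Theorem 3.4. Let $r=(x_1/(1+x_1),\,x_2)^T$ on the open positive quadrant, with $g_2=1$ and $S=[1,2]^2$. Then (12) holds with $\ell=1$, and $\bar x=(1,1)$ is the unique minimizer of both ratios.

An admissible $G$ would satisfy (5) near $\bar x$ for $\tau=e^1$ and for $\tau=e^2$, by continuity. Let $t\downarrow0$.

- With $\tau=e^1$ and $u=(1-t,1)$, we get $2/(2-t)\leqslant1+tw_1(u)$, so $w_1(\bar x)\geqslant1/2$.
- With $\tau=e^2$ and $u=(1+t,1-t^2)$, we get $1\leqslant1-tw_1(u)+t^2w_2(u)$, so $w_1(\bar x)\leqslant0$.

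Hence no admissible denominator exists.

## 4. Concluding Remarks

The extended Bector type dual becomes valid for all convex data, and for every partition of the constraints, once $\prod g_i$ is replaced by $\prod g_i^{\tau_i}$. The dependence on the weights cannot be avoided. In the generic affine setting of Corollary 3.1, every $C^1$ function of $u$ alone fails, including the constant function of the Wolfe type dual. For two objectives this obstruction is fragile. In the setting of Theorem 3.4, adding $\varepsilon\|x\|^2$ to both numerators preserves conflict for small $\varepsilon>0$, and Corollary 3.2 then supplies an admissible denominator.

The results of Section 3 concern only $M_0=M$; the corresponding existence question for mixed partitions is not settled here. The denominator of Theorem 3.3 is built from the attainable objective values and is shown to be valid only near $S$. For computing bounds, the explicit geometric mean is the natural choice.
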